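\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the PropEn Gradient Theorem:\\ Reflect the Matches to Find the Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design problems often ask us to improve a property whose gradient is unavailable. The PropEn method of Tagasovska, Gligorijevi\'c, Cho and Loukas trains a model to map each example to nearby examples with a better property value. Their main theorem says that, for locally uniform data, the optimal model follows the gradient of the property. We prove this with one reflection identity and one orthogonal projection. The proof uses no Taylor expansion, estimates no volume and evaluates no integral. It works at a fixed matching radius and gives a sharp error bound that does not depend on the dimension. The printed theorem needs correcting: it holds for the model's step rather than its output, and at a fixed radius it has an error term, which we show cannot be removed.
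\end{abstract}

\section{Introduction}

A designer with few measurements may be unable to fit a reliable predictor of a property, yet can still tell which of two similar designs is better. PropEn~\cite{propen} turns such pairs into a regression problem from the worse design to the better one. Its main guarantee, Theorem~1 of~\cite{propen}, is that the solution of this problem moves a design along the gradient of the property.

Geometrically, the theorem concerns the centroid of the part of a small ball on which the property exceeds its value at the center. The argument in~\cite{propen} has two stages, as do the proofs of closely related results~\cite{hsja,khine}. The property is first replaced by its linearization, and the resulting half-space problem is then solved by symmetry. The difficulty lies in the first stage, because linearizing changes which points count as improvements.

We skip that stage and apply the symmetry to the property itself. If the property increases in a direction $w$ throughout the ball, then every improvement behind the center has a mirror image in front of the center that is also an improvement. So the centroid lies in front. This holds for so many directions $w$ that the centroid must be almost aligned with the gradient.

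This note provides:
\begin{itemize}
\item a precise statement of the gradient theorem, with an explicit admissible radius and error bound (Section~\ref{sec:gradient}), and a complete proof in three short steps (Appendix~\ref{app:main});
\item a guarantee that the learned step improves the property (Section~\ref{sec:improve});
\item examples showing that the corrections to the printed statement are necessary and that the error bound is sharp (Section~\ref{sec:examples}).
\end{itemize}

\section{The gradient theorem}

\textbf{Problem setup.}
Let $g:\R^m\to\R$ be the property. Fix a design $x$ such that $g$ is continuously differentiable near $x$ and $\nabla g(x)\neq0$. The dataset consists of $x_1=x$ and independent samples $x_2,\dots,x_n$ from a distribution $p$. The loss is the squared Euclidean distance, the model ranges over all functions, and $n\to\infty$. These are the conventions of the proof in~\cite[Appendix~A.1]{propen}, which also assumes that $\nabla g$ is Lipschitz.

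\subsection{Fix the matching ball}

Given a radius $r>0$ and a threshold $\Delta_y>0$, the matched pairs are
\[
\mathcal M=\bigl\{(x_i,x_j):\ \|x_j-x_i\|\le r,\ \ 0<g(x_j)-g(x_i)\le\Delta_y\bigr\}.
\]
In~\cite{propen}, the symbol $\Delta_x$ stands for $r^2$ in the definition of $\mathcal M$ and for $r$ in the theorem. Let $f_n^*$ be any minimizer of the matched reconstruction objective
\[
\frac1{|\mathcal M|}\sum_{(z,z')\in\mathcal M}\|f(z)-z'\|^2 .
\]
Write $B$ for the closed ball of radius $r$ about $x$. We call $r$ \emph{sufficiently small} if $g$ is continuously differentiable on a neighborhood of $B$ and
\begin{equation}\label{eq:small}
\varepsilon:=\max_{z\in B}\|\nabla g(z)-\nabla g(x)\|<\|\nabla g(x)\|,
\qquad
\max_{z\in B}g(z)\le g(x)+\Delta_y .
\end{equation}
By continuity, \eqref{eq:small} holds for all $r$ below some positive value, and $\varepsilon\to0$ as $r\to0$. If $\nabla g$ is $L$-Lipschitz on $B$, then $\varepsilon\le Lr$, and it is enough that $Lr<\|\nabla g(x)\|$ and $2r\|\nabla g(x)\|\le\Delta_y$.

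\subsection{Recover the gradient}\label{sec:gradient}

\begin{Theorem}\label{thm:main}
Let $r$ be sufficiently small, and let $p$ have constant positive density on $B$. Then, almost surely as $n\to\infty$,
\[
f_n^*(x)-x\ \longrightarrow\ v=c\,\bigl(\nabla g(x)-e\bigr),
\]
for a constant $c>0$ and a deterministic vector $e\perp v$ with $\|e\|\le\varepsilon$. In particular, $v=c\,\nabla g(x)$ if $g$ is affine on $B$, and in general $v/c\to\nabla g(x)$ as $r\to0$.
\end{Theorem}

Appendix~\ref{app:main} contains the whole proof.

\begin{Remark}[Relation to the printed statement]
Theorem~1 of~\cite{propen} reads $f^*(x)\to c\nabla g(x)$, where $c$ depends on the radius, as it does here. This is false if taken literally, for two reasons. The left side must be the step $f^*(x)-x$, which is the quantity that the proof in~\cite{propen} computes. The error $e$ must also be kept; it is lost in~\cite{propen} when the Taylor remainder is treated as independent of the displacement. Section~\ref{sec:examples} justifies both changes.
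\end{Remark}

\begin{Remark}[Isotropy suffices]\label{rem:iso}
The same proof works whenever the restriction of $p$ to $B$ is invariant under orthogonal maps about $x$ and $p(B\setminus\{x\})>0$. Examples are a standard Gaussian centered at $x$ and the uniform distribution on the boundary of $B$.
\end{Remark}

\subsection{Improve the design}\label{sec:improve}

The bound on $e$ controls both the angle to the gradient and the gain from one step.

\begin{Corollary}\label{cor:step}
In the setting of Theorem~\ref{thm:main} or Remark~\ref{rem:iso}, let $q=\varepsilon/\|\nabla g(x)\|$. Then
\[
\cos\angle\bigl(v,\nabla g(x)\bigr)\ge\sqrt{1-q^2},
\qquad
g(x+v)-g(x)\ge\|v\|\,\|\nabla g(x)\|\,\bigl(\sqrt{1-q^2}-q\bigr).
\]
Hence the limiting step strictly improves the property when $q<1/\sqrt2$.
\end{Corollary}

See Appendix~\ref{app:cor} for the proof.

\section{Examples}\label{sec:examples}

We check two things: (i) that the literal statement fails, and (ii) that the bound in Theorem~\ref{thm:main} cannot be tightened. The proof of the theorem does not use this section.

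\medskip\noindent\textbf{The output and the step.}
Once $x$ has a match, $f_n^*(x)$ is an average of points of $B$ and so lies in $B$. It cannot converge to a multiple of $\nabla g(x)$ if $B$ misses the line $\R\,\nabla g(x)$. The assumption $\nabla g(x)\ne0$ is needed too: for $g(z)=z^3$ on $\R$ and $x=0$, the limiting step is $r/2$ for all small $r$, although the gradient vanishes.

\medskip\noindent\textbf{The error term.}
Exact alignment can fail at almost every point, however small the radius, even for a quadratic property.

\begin{Proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(a)] If $g(z_1,z_2)=z_1^2+2z_2^2$ and $x$ lies on neither coordinate axis, then $v$ is not parallel to $\nabla g(x)$ for any sufficiently small $r$.
\item[(b)] In every dimension $m\ge2$, there are examples with $\|e\|/\varepsilon$ arbitrarily close to $1$.
\end{itemize}
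\end{Proposition}

Both parts are proved in Appendix~\ref{app:sharp}.

\medskip\noindent\textbf{Limitations.}
Like the original argument, ours treats the exact minimizer of the squared loss in the large-sample limit. It says nothing about training a particular network or about discrete designs. We do not revisit the separate likelihood bound in Theorem~2 of~\cite{propen}.

\section{Related work}

The theorem is due to Tagasovska et al.~\cite{propen}, and so is our first step, which identifies the minimizer with a mean. They continue by rotating coordinates, expanding $g$ and computing conditional expectations coordinate by coordinate. To complete that route one must also control the points that $g$ and its linearization classify differently.

Essentially the same mean appears when gradients are estimated from binary feedback. Chen, Jordan and Wainwright~\cite[Theorem~2]{hsja} sample from a sphere, divide it into two caps and an equatorial band, and bound the contribution of the band. For an $L$-Lipschitz gradient they obtain, in our notation,
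\[
\cos\angle\bigl(v,\nabla g(x)\bigr)\ge1-\frac{9\,m^2L^2r^2}{8\,\|\nabla g(x)\|^2}.
\]
(Their expected signed displacement is a positive multiple of our $v$, because the displacement itself has mean zero.) For $Lr<\|\nabla g(x)\|$, Corollary~\ref{cor:step} gives the lower bound $1-L^2r^2/\|\nabla g(x)\|^2$, with no band estimate and no dimension factor.

The shortest earlier argument we know lets the radius tend to zero; Khine et al.~\cite[Supplement, S-I-C]{khine} give it for Gaussian samples. One expands $g$, discards the tangent hyperplane as a null set, applies dominated convergence and then solves the linear case. This needs only differentiability at $x$, but it yields neither an explicit admissible radius, which the argument in~\cite{propen} aims to provide, nor an error bound. Our proof keeps only a symmetry step and yields both.

Locating a centroid by reflection is an established idea, related to Alexandrov's method of moving planes. It is the reason that the centroid of a body lies in the \emph{heart} of Brasco, Magnanini and Salani~\cite[Proposition~4.1]{bms}, which O'Hara~\cite{ohara} introduced independently as the \emph{minimal unfolded region}. Identity~\eqref{eq:reflect} below is also of the kind used in the textbook proof of Chebyshev's association inequality. Our contribution is to use this device in every direction along which $g$ increases, and to observe that doing so makes linearization unnecessary.

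\section{Conclusion}

For locally uniform data, the step learned from matched pairs has a positive component in every direction in which the property increases throughout the matching ball. One reflection proves this, and one projection turns it into the gradient theorem with a sharp error bound.

\appendix

\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Place the origin at $x$, and put $a=\nabla g(0)$ and $A=\{u\in B:g(u)>g(0)\}$. The set $A$ is relatively open in $B$, and it is nonempty because $a\neq0$. So its volume $|A|$ is positive.

\medskip\noindent\emph{Average.}
By~\eqref{eq:small}, the matches of $x$ are exactly the samples in $A$. Their mean minimizes the squared loss, so by the strong law of large numbers, almost surely,
\[
f_n^*(0)=\frac{\sum_i x_i\one_A(x_i)}{\sum_i\one_A(x_i)}
\ \longrightarrow\ v:=\frac1{|A|}\int_A u\,du .
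\]

\noindent\emph{Reflect.}
For a unit vector $w$, the reflection $\bar u=u-2(w^\top u)w$ preserves $B$ and volume, and it changes the sign of $w^\top u$. Hence
\begin{equation}\label{eq:reflect}
2|A|\;w^\top v=\int_B (w^\top u)\,\bigl(\one_A(u)-\one_A(\bar u)\bigr)\,du .
\end{equation}
Suppose that $w^\top a>\varepsilon$. Then $w^\top\nabla g>0$ on $B$, so $g(u)-g(\bar u)$ has the sign of $w^\top u$, and the integrand is nonnegative. It is positive near $u=rw$, because $g(rw)>g(0)>g(-rw)$. Thus, for unit vectors $w$,
\begin{equation}\label{eq:sign}
w^\top a>\varepsilon\quad\Longrightarrow\quad w^\top v>0 .
\end{equation}

\noindent\emph{Project.}
Taking $w=a/\|a\|$ in~\eqref{eq:sign} gives $a^\top v>0$. We can therefore write $a=v/c+e$ with $c>0$ and $e\perp v$. If $\|e\|>\varepsilon$, then $w=e/\|e\|$ has $w^\top a=\|e\|>\varepsilon$ and $w^\top v=0$, contrary to~\eqref{eq:sign}. So $v=c(a-e)$ with $\|e\|\le\varepsilon$.
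\end{proof}

For Remark~\ref{rem:iso}, replace volume by the restriction of $p$ to $B$. The support of this measure contains a sphere about the origin of some radius $\rho\in(0,r]$. The set $A$ has positive mass because it is relatively open and contains $\rho a/\|a\|$. For strict positivity in~\eqref{eq:reflect}, use the point $\rho w$ in place of $rw$. Nothing else changes.

\subsection{Proof of Corollary~\ref{cor:step}}\label{app:cor}

\begin{proof}
Let $a=\nabla g(x)$ and $w=v/\|v\|$. By Pythagoras, $w^\top a=\sqrt{\|a\|^2-\|e\|^2}\ge\|a\|\sqrt{1-q^2}$, which is the first claim. It follows that $w^\top\nabla g\ge\|a\|(\sqrt{1-q^2}-q)$ on $B$. Integrate this along the segment from $x$ to $x+v$, which lies in $B$ by convexity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
(a) Let $H=\operatorname{diag}(1,2)$, $a=\nabla g(x)=2Hx$ and $\nu=a/\|a\|$. Both coordinates of $\nu$ are nonzero, so $\nu$ is not an eigenvector of $H$. We can thus choose a unit vector $w\perp\nu$ with $h:=w^\top H\nu<0$. For a displacement $u=sw+t\nu$, let $\bar u=-sw+t\nu$ and $G(u)=g(x+u)-g(x)$. Then
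\[
G(u)=\|a\|t+u^\top Hu,
\qquad
G(u)-G(\bar u)=4hst .
\]
We apply~\eqref{eq:reflect}, which holds for every unit vector $w$, to $A=\{u:\|u\|\le r,\ G(u)>0\}$. If $t\ge0$ and $u\neq0$, then both $u$ and $\bar u$ lie in $A$, and the integrand vanishes. If $t<0$, then $G(u)-G(\bar u)$ has the sign of $s$, and the integrand is nonnegative.

For strictness, choose $\rho\in(0,r)$ with $G(-\rho\nu)<0$. Since $G(\rho w)>0$, the function $G$ has a zero $u_0$ on the open quarter circle between these two points. There $s>0>t$, so $G(\bar u_0)<0$. For small $\eta>0$, the point $u_1=(1+\eta)u_0$ satisfies $\|u_1\|<r$ and
\[
G(u_1)=\eta(1+\eta)\,u_0^\top Hu_0>0>G(\bar u_1).
\]
The integrand is therefore positive near $u_1$. Hence $w^\top v>0$, whereas $w^\top a=0$.

\medskip\noindent
(b) Take $x=0$, $r=1$ and $\Delta_y$ large. Choose nonzero orthogonal vectors $b$ and $d$, put $a=b+d$, and for $\eta>0$ let
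\[
g(u)=a^\top u-\|u\|^\eta\,d^\top u .
\]
This function is continuously differentiable, with $\nabla g(0)=a$ and $\|\nabla g(u)-a\|\le(1+\eta)\|u\|^\eta\|d\|$. So $\varepsilon\le(1+\eta)\|d\|$, and~\eqref{eq:small} holds for small $\eta$. As $\eta\to0$, we have $g(u)\to b^\top u$ pointwise. By bounded convergence, $v$ tends to the centroid of the half-ball $\{u\in B:b^\top u>0\}$, which is a positive multiple of $b$. The component $e$ of $a$ orthogonal to $v$ then tends to $d$. Since $\|e\|\le\varepsilon\le(1+\eta)\|d\|$, we get $\|e\|/\varepsilon\to1$.
\end{proof}

\subsection{Understanding the length of the step}

The gradient theorem asserts only that $c$ is positive. Its size for small $r$ follows from the known limiting argument (compare~\cite{khine}), which we record for completeness. Use the notation of Appendix~\ref{app:main}. For every $u$ in the unit ball with $a^\top u\neq0$, we have $\one_A(ru)\to\one\{a^\top u>0\}$ as $r\to0$. By bounded convergence, $v/r$ tends to the centroid of the unit half-ball:
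\[
\frac vr\ \longrightarrow\ \kappa_m\,\frac{\nabla g(x)}{\|\nabla g(x)\|},
\]
where $\kappa_m=\mathbb E|U_1|>0$ for $U$ uniform on the unit ball of $\R^m$. Since $v/c\to\nabla g(x)$, it follows that $c/r\to\kappa_m/\|\nabla g(x)\|$.

\end{document}
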